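# Only Nash-Stationary Stackelberg Equilibria Survive Gaussian Noise in Analytic Leader-Follower Games With a Scalar Leader

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether a Stackelberg equilibrium (SE) survives when the followers receive the leader's action through Gaussian noise of small variance $h$. In generic finite games, some mixed equilibrium of the noisy game is close to an SE. We show that this fails broadly for continuous actions. The leader's action is scalar and its cost may be non-convex. The followers see a common signal and have a unique response that is Lipschitz in their belief. At each SE considered, the costs are real analytic, the followers' constraints are inactive, and their Jacobian is nonsingular. We prove that an isolated SE can be a limit of mixed equilibria only if it is a Nash stationary point. For a unique nondegenerate SE, the converse also holds. If there are finitely many SEs and none is stationary, then for all small $h$ every equilibrium costs the leader a fixed amount more than an SE, even on action grids of step $O(h)$. In that case, uniform trembles of probability $\tau_h\to0$ restore the Stackelberg cost if and only if $h\log\tau_h\to0$.**

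***Index Terms*—Non-convex, leader-follower game, Stackelberg equilibrium, Nash equilibrium, imperfect observation.**

## I. Introduction

Leader-follower games admit two competing solutions. The Stackelberg equilibrium (SE) applies when the followers react to the leader's action, and the Nash equilibrium (NE) applies when they cannot. Li, Chen, Gan, Gu, and Lü [1] design algorithms for both in non-convex network aggregative games. They list transmission errors among the reasons for abandoning the SE in favor of the NE. Since every channel has some noise, this raises a question that precedes computation: can arbitrarily small errors really take the SE away from the leader?

Bagwell [2] showed that they can if the leader plays a pure strategy. Followers who expect one action attribute every surprising signal to noise, so the pure equilibria are exactly the NE. The standard reply is that the leader can randomize. Van Damme and Hurkens [3] proved that, in finite two-player games with unique best replies, some mixed equilibrium approaches the Stackelberg outcome as the noise vanishes. Reference [4] proved a corresponding result for generic finite games with many players.

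Other work changes the model. Reference [5] restores the leader's advantage through private information, and [6] removes it when observation is costly. Reference [7] adds price-setting suppliers, whose profits cannot be approximated under noise although the actions can. Reference [8] discusses a duopoly with noise of bounded support, and [9] studies signals given by partitions. These results do not decide the case of an action chosen from an interval and observed in additive Gaussian noise, even for the linear Cournot duopoly.

We treat this case for a scalar leader and any number of followers, under the uniqueness and regularity conditions of Section III. Our contributions are as follows:

- We prove that an isolated SE, global or local, can carry mass in a limit of mixed equilibria only if it satisfies the first-order condition of an NE (Theorem 1). Thus the conclusion of [3] and [4] fails at every isolated interior SE where the leader has a first-order incentive to deviate. The result also holds for finite action grids whose step is at most of the order of the noise variance.
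- We prove the converse for a unique nondegenerate SE (Theorem 2). With a convex leader cost, a unique SE survives only if it is already an NE. With a non-convex cost, it can survive without being one.
- We find the exact rate of uniform trembles that restores a lost Stackelberg cost, and we show that a coarse grid through a unique SE also restores it (Theorem 3).

Section II collects preliminaries, and Section III formulates the problem. Sections IV and V treat the loss and the survival of the SE. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notations

The density of $N(0,h)$ is $\varphi$, and $Z$ is a standard normal variable. The point mass at $y$ is $\delta_y$, and $W_1$ is the Wasserstein distance. Limits are taken as $h\to0$, possibly along a sequence. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $h$.

A quantity is *negligible*, written $\mathcal E$, if its modulus is at most $e^{-\kappa/h}$ for some $\kappa>0$ and all small $h$, uniformly in its arguments. The rate $\kappa$ may depend on any fixed parameter.

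For a polynomial $q=\sum q_js^j$, let $\|q\|_r=\sum|q_j|r^j$. This norm is submultiplicative. If $\Pi$ denotes truncation to degree $K$, then $\|\Pi q\|_r\le\|q\|_r$ and

$$\|q'\|_r\le\frac{\deg q}{r}\|q\|_r,\qquad |(q-\Pi q)(s)|\le2^{-K}\|q\|_r\quad(|s|\le r/2).\tag{1}$$

### B. Two Classical Inequalities

**Lemma 1** (Two-constants theorem [10]): Let $H$ be holomorphic on $|\zeta|\le T$. If $|H|\le M$ there and $|H|\le\epsilon\le M$ on $[-T,T]$, then $|H(\zeta)|\le\epsilon(M/\epsilon)^{2|\zeta|/T}$.

The exponent is an upper bound for $\frac2\pi\big|\arg\frac{T+\zeta}{T-\zeta}\big|$, the harmonic measure of the arc of a half-disc.

**Lemma 2** (Hardy–Littlewood [11]): Let $\mathcal Mg(s)$ be the supremum of the averages of $|g|$ over closed intervals containing $s$. Then $\|\mathcal Mg\|_{L^2(\mathbb R)}\le C\|g\|_{L^2(\mathbb R)}$ for an absolute constant $C$.

## III. Problem Formulation

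### A. System Model

The leader chooses $y\in\Omega_y=[\underline y,\overline y]$. Follower $i\in\{1,\dots,N\}$ chooses $x_i$ in a closed convex set $\Omega_i\subset\mathbb R^n$. Write $x=\mathrm{col}\{x_i\}\in\Omega=\prod_i\Omega_i$.

The costs $J(y,x)$ of the leader and $J_i^F(x,y)$ of the followers are continuously differentiable. Each $J_i^F$ is strictly convex in $x_i$, so followers never randomize. No convexity is imposed on $J$. Let $F(x,y)=\mathrm{col}\{\nabla_{x_i}J_i^F(x,y)\}$.

**Assumption 1:** For every probability measure $\pi$ on $\Omega_y$, the followers' game with costs $\int J_i^F(x,y)\,d\pi(y)$ has a unique equilibrium $BR(\pi)$. Moreover, $|BR(\pi)-BR(\pi')|\le CW_1(\pi,\pi')$.

**Remark 1:** In the network aggregative game of [1],

$$J=\Phi(\Lambda(y,\sigma_0(x))),\qquad J_i^F=\tfrac12x_i^TQ_ix_i+(\sigma_i(x_{-i})+P_{0i}y)^Tx_i.\tag{2}$$

Here the $\sigma_i$ are weighted averages, $\Lambda$ is quadratic, and $\Phi$ is convex. Then $F=Qx+Py$ for suitable matrices $Q,P$. For unconstrained followers and invertible $Q$, Assumption 1 holds with $BR(\pi)=-Q^{-1}P\int y\,d\pi$. It also holds, with constraints, whenever $F$ is uniformly strongly monotone in $x$ and uniformly Lipschitz in $y$ [12].

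### B. Stackelberg and Nash Equilibria

Write $BR(y)=BR(\delta_y)$, $f(y)=J(y,BR(y))$, and $f^\diamond=\min_{\Omega_y}f$. We identify a profile $(BR(y),y)$ with $y$.

**Definition 1:** Let $x^\diamond=BR(y^\diamond)$. The point $y^\diamond$ is an *SE* if it minimizes $f$. It is an *NE* if it minimizes $J(\cdot,x^\diamond)$. It is *Nash stationary* if

$$\partial_yJ(y^\diamond,x^\diamond)(y-y^\diamond)\ge0\quad\text{for all }y\in\Omega_y.$$

**Definition 2:** The point $y^\diamond$ is *regular* if $x^\diamond$ is interior to $\Omega$, the functions $J$ and $F$ extend real analytically to a neighborhood of the profile, and $\partial_xF(x^\diamond,y^\diamond)$ is invertible.

In (2) with unconstrained followers, invertible $Q$, and analytic $\Phi$, every point is regular.

### C. Equilibrium Under Transmission Noise

All followers observe the same signal $s=y+\sqrt hZ$. If $y$ has law $\mu$, their belief is $\pi_s(dy)\propto\varphi(s-y)\mu(dy)$, and they play $x_\mu(s)=BR(\pi_s)$. The leader's expected cost from action $y$ is

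$$U_\mu(y)=\int\varphi(s-y)J(y,x_\mu(s))\,ds.$$

We allow two perturbations. First, the action set $\Omega_y^h$ may be the intersection of $\Omega_y$ with an equally spaced grid of step $\Delta_h$. The convention $\Delta_h=0$ means $\Omega_y^h=\Omega_y$. Second, with probability $\tau_h$ the leader *trembles*, and its action is drawn from the uniform law $\upsilon$ on $\Omega_y^h$. The *basic game* has $\Delta_h=\tau_h=0$.

**Definition 3:** A *noisy equilibrium* is a law $\mu=(1-\tau_h)\lambda+\tau_h\upsilon$, where $\lambda$ is a probability measure supported on $\arg\min_{\Omega_y^h}U_\mu$. Its *value* is $c=\min_{\Omega_y^h}U_\mu$. A point $y^\diamond$ *survives* if noisy equilibria converge weakly to $\delta_{y^\diamond}$ along some sequence $h\to0$.

In the basic game, these are exactly the Bayesian Nash equilibria, pure or mixed.

**Lemma 3:** For every probability measure $\mu_1$ on $\Omega_y^h$ and $\tau\in[0,1)$, there is a probability measure $\lambda$ supported on $\arg\min_{\Omega_y^h}U_{(1-\tau)\lambda+\tau\mu_1}$. In particular, noisy equilibria exist.

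*Proof:* Each $\pi_s$ is weakly continuous in $\mu$, so $U_\mu(y)$ is jointly continuous by dominated convergence. The best-reply correspondence therefore has a closed graph and nonempty convex values. Apply Glicksberg's fixed-point theorem [13]. □

**Lemma 4:**

(1) For every $\epsilon>0$ there is $\kappa>0$ such that, for small $h$ and all $\mu,y$,

$$\mu([y-\sqrt h,y+\sqrt h])\ge e^{-\kappa/h}\quad\Longrightarrow\quad|U_\mu(y)-f(y)|\le\epsilon.$$

(2) Suppose that $\mu\ge\lambda/2$, that $U_\mu=c$ on $\operatorname{supp}\lambda$, and that $c\to c_0$. Then every closed set on which $f\ne c_0$ has negligible $\lambda$-measure.

*Proof:* (1) Fix $t>0$, put $\kappa=t^2$, and let $|s-y|\le t$. For $\sqrt h\le t$,

$$\int e^{-(s-y')^2/2h}\,d\mu(y')\ge e^{-3t^2/h}.$$

The points with $|y'-y|>4t$ contribute at most $e^{-9t^2/2h}$. Hence $W_1(\pi_s,\delta_y)\le4t+o(1)$. Signals with $|s-y|>t$ have vanishing probability given $y$, so $|U_\mu(y)-f(y)|\le Ct+o(1)$.

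(2) Cover the set by $O(h^{-1/2})$ intervals of length $\sqrt h$. By (1), an interval containing a point of both the set and $\operatorname{supp}\lambda$ has negligible $\mu$-measure. □

## IV. Loss of the Stackelberg Equilibrium

**Theorem 1:** Suppose that Assumption 1 holds, $\Delta_h=O(h)$, and $\tau_h$ is negligible. This includes the basic game. Let $\mu_h$ be noisy equilibria with values $c_h$, along any sequence $h\to0$.

(1) If $y^\diamond$ is a regular strict local minimizer of $f$ that is not Nash stationary, then no weak limit point of $\mu_h$ has an atom at $y^\diamond$.

(2) If there are finitely many SEs, all regular and none Nash stationary, then $\liminf c_h>f^\diamond$.

Since the sequence is arbitrary, part (2) gives an $\epsilon>0$ such that *all* noisy equilibria have value at least $f^\diamond+\epsilon$ for small $h$.

The proof has three steps.

*Step 1.* We construct a reference law under which the leader is indifferent near $y^\diamond$, up to a negligible error.

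*Step 2.* We show that the difference between equilibrium and reference beliefs is controlled by the difference between their means.

*Step 3.* We test the equilibrium against a deviation of size comparable to $h$. This forces the two means to agree to exponential accuracy, which is impossible for a law concentrating at $y^\diamond$.

**Remark 2:** Step 1 truncates power series at an order inversely proportional to the small parameter, a familiar device in analytic perturbation theory [14]. Steps 1 and 3 use Gaussian integration by parts [15] and a finite-difference version of it. Step 2 is related to derivative bounds for Gaussian mixtures in empirical Bayes theory [16]. Those bounds lose logarithmic factors that are too large for our purpose.

### A. Normalization

Suppose that part (1) fails. Pass to a subsequence along which $c=c_h$ converges and $\mu=\mu_h$ converges to a law with an atom at $y^\diamond$. Translate so that $y^\diamond=0$, $x^\diamond=0$, and $J(0,0)=0$. Lemma 4(2) gives $c\to0$.

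Since $0$ is not Nash stationary, we may reflect $y$ so that $\underline y<0$ and $\partial_yJ(0,0)>0$. Multiply $F$ by $\partial_xF(0,0)^{-1}$. This preserves the first-order condition

$$\int F(BR(\pi),y)\,d\pi(y)=0,\tag{3}$$

which holds whenever $BR(\pi)$ is close to $0$.

Let $\beta$ be the analytic solution of $F(\beta(z),z)=0$ with $\beta(0)=0$. It agrees with $BR$ on $\Omega_y$ near $0$. Put $v=\beta'(0)$ and $w=\nabla_xJ(0,0)$. Local minimality gives $f'(0)=\partial_yJ(0,0)+w^Tv\le0$. After scaling $J$ by a positive constant, we have $w^Tv=-1$ and

$$J=\rho y+w^Tx+\sum J_{kl}y^kx^l,\qquad F=x-vy+\sum F_{kl}y^kx^l,\tag{4}$$

where $0<\rho\le1$. The sums run over $k+|l|\ge2$, and the coefficients are bounded by $C^{k+|l|}$.

We have $J(y,\beta(z))=\rho y-z+O(y^2+z^2)$. Let $m^*$ be the local solution of $J(s,\beta(m^*(s)))=0$. Since $J(s,\beta(s))=f(s)\ge0$ on $\Omega_y$ near $0$,

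$$m^*(s)=\rho s+O(s^2),\qquad m^*(s)\ge s\ \text{ near }0\ \text{ if }0<\overline y.\tag{5}$$

### B. The Reference Law

Given $\ell>0$ and a polynomial $a$, put $A(y)=\int_0^ya(t)\,dt$ and

$$\langle\chi\rangle_s=\int_{-\ell}^{\ell}\chi(y)e^{(sy-A(y))/h}dy,\qquad L^0(s)=\langle1\rangle_s,\qquad\mathbb E_s^0\chi=\frac{\langle\chi\rangle_s}{L^0(s)}.$$

For real $s$, $\mathbb E_s^0$ is the posterior expectation for the prior density proportional to $e^{(y^2/2-A(y))/h}$ on $[-\ell,\ell]$. Write $B_k(s)=\mathbb E_s^0y^k$, so that $B_1=h(L^0)'/L^0$.

**Lemma 5:** There are $\ell,\eta_0>0$ and, for small $h$, real polynomials $m^0(s)$, $x^0(s)$, $a(y)$ with the following properties.

(1) For complex $|s|\le\eta_0$, $|m^0(s)|+|x^0(s)|\le C|s|+o(1)$. Also, $m^0\to m^*$ uniformly on $[-\eta_0,\eta_0]$.

(2) For each fixed $0<\eta\le\eta_0/4$ and all real $|y|\le3\eta/2$,

$$\int_{-2\eta}^{2\eta}\varphi(s-y)J(y,x^0(s))\,ds=c+\mathcal E.$$

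(3) We have $|a|\le C$ on the disc $|y|\le4\ell$, $a'\ge1/2$ on $[-2\ell,2\ell]$, and $a(0)\to0$.

(4) On the disc $|s|\le\eta_0$, the function $L^0$ has no zero and $B_1=m^0+\mathcal E$.

(5) For real $|s|\le\eta_0$, $\mathbb E_s^0F(x^0(s),y)=\mathcal E$.

*Proof:* Take a small $r>0$ and set $\ell=\rho r/32$ and $K=\lfloor\ell r/h\rfloor$. In this proof, the constants in $O(r)$ and $O(r^2)$ do not depend on $r$.

*Construction of $m^0$ and $x^0$.* For polynomials $m,x$ of degree at most $K$, define $M_0=1$ and $M_{k+1}=\Pi(mM_k)+hM_k'$. Let $Xq=sq-hq'$, and put

$$\mathcal F=\sum F_{kl}\,\Pi(M_kx^l),\qquad\mathcal G=\sum_{k\le K}J_{kl}\,X^k\Pi(x^l).$$

We solve

$$x-vm+\mathcal F=0,\qquad\rho s+w^Tx+\Pi\mathcal G=c.\tag{6}$$

Since $w^Tv=-1$, this is the fixed-point equation

$$(m,x)=(R,\ vR-\mathcal F),\qquad R=\rho s-c+\Pi\mathcal G-w^T\mathcal F.$$

Consider the set $\|m\|_r\le2r$, $\|x\|_r\le(2|v|+1)r$. By (1), $\|M_k\|_r\le(3r)^k$, and $X$ has norm at most $2r$ in degrees up to $2K$. All terms of $\mathcal F$ and $\mathcal G$ have order at least two. Hence both maps have norm $O(r^2)$ and Lipschitz constant $O(r)$ on this set.

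For small $r$ and $|c|\le r^2$, the contraction principle gives a solution with

$$\|m^0-\rho s\|_r=O(r^2),\qquad\|x^0\|_r=O(r).\tag{7}$$

*Proof of (2).* Let $G(y,s)$ be obtained from the series of $J(y,x^0(s))$ by discarding all powers of $y$ or $s$ above $K$. Then $G=J(y,x^0(s))+O(2^{-K})$ for $|y|,|s|\le r/2$.

Let $|y|\le r/4$ be real and put $S=y+\sqrt hZ$. Gaussian integration by parts gives $y\,\mathbb Eq(S)=\mathbb E(Xq)(S)$. Thus (6) yields

$$\mathbb EG(y,S)=c+\mathbb E(\mathcal G-\Pi\mathcal G)(S).$$

For $1\le j\le2K$ we have $\|S\|_{L^j}\le r/4+\sqrt{hj}\le r/2$. The polynomial $\mathcal G-\Pi\mathcal G$ contains only degrees in $(K,2K]$, so the last expectation is $O(2^{-K})$.

Also, $|G(y,s)|\le C\max(1,|s|/r)^K$, so $\mathbb EG(y,S)^2\le C$. By Cauchy–Schwarz, removing an event of negligible probability changes $\mathbb EG$ negligibly. This proves (2) for any $\eta_0\le r/4$. Removing the event $|S|>r/2$ also shows that $J(y,x^0(y))\to0$ uniformly on $[-r/4,r/4]$.

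*Proof of (1).* On $|s|\le r/2$, the recursion for $M_k$ and Cauchy's estimate give $|M_k-(m^0)^k|\le o(1)\,k(3r)^{k-1}$, uniformly in $k$. Hence (6) gives $F(x^0,m^0)\to0$, and so $x^0-\beta(m^0)\to0$.

It follows that $J(s,\beta(m^0(s)))\to0$. Therefore $m^0\to m^*$ uniformly on $[-r/4,r/4]$. In particular $m^0(0)\to0$ and $x^0(0)\to0$, and (7) gives the bound in (1).

*Construction of $a$ and proof of (3).* For $a$ of degree at most $K$ with $\|a\|_{4\ell}\le r/4$, define

$$P_0=1,\qquad P_{j+1}=\Pi(aP_j)-hP_j'.$$

By (1), $\|P_j\|_{4\ell}\le(r/2)^j$, and $a\mapsto P_j$ has Lipschitz constant at most $j(r/2)^{j-1}$.

Write $m^0=\sum m_js^j=\rho s+\sum\tilde m_js^j$. By (7), the map $a\mapsto\rho^{-1}(y-\sum\tilde m_jP_j)$ is a contraction of this ball for small $r$. Since $P_1=a$, its fixed point satisfies

$$\sum_jm_jP_j(y)=y,\qquad\|a-y/\rho\|_{4\ell}=O(r^2).\tag{8}$$

Thus $a'=1/\rho+O(r)\ge1/2$ on $[-2\ell,2\ell]$. We now fix $r$, small enough for the preceding steps and for the series (4) to converge absolutely on a polydisc of twice the radii used below.

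At $y=0$ the recursion reads $P_{j+1}(0)=a(0)P_j(0)+O(h(r/2)^j)$. Hence (8) gives $m^0(a(0))=O(h)$. Since $(m^0)'\ge\rho/2$ on $[-r/2,r/2]$ and $m^0(0)\to0$, we obtain $a(0)\to0$.

*Proof of (4).* By (3) of this lemma, $A(y)\ge y^2/4-o(1)$ on $[-2\ell,2\ell]$. For such $y$ and complex $|s|\le\ell/16$,

$$\operatorname{Re}(sy)-A(y)\le|s|^2+o(1),\qquad\operatorname{Re}(sy)-A(y)\le-\ell^2/8\ \text{ if }|y|=\ell+o(1).\tag{9}$$

For real $s$ we have $sy-A(y)\ge-Cy^2$ on one side of $0$. Hence

$$L^0(s)\ge\sqrt h/C.\tag{10}$$

Integration by parts shows that $\langle aP_j-hP_j'-sP_j\rangle_s$ consists only of boundary terms. Bounding these and the truncation error by (1) and (9), we get

$$\langle P_{j+1}\rangle_s=s\langle P_j\rangle_s+O\big((r/2)^je^{-\ell^2/8h}\big).$$

Iterate, multiply by $m_j$, and sum using (8). The result is

$$h(L^0)'-m^0L^0=O(e^{-\ell^2/8h})\qquad(|s|\le\ell/16).\tag{11}$$

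Let $\Psi(s)=\int_0^sm^0$. Choose $\eta_0\le\ell/32$ such that $|\Psi|\le\ell^2/32$ on $|s|\le2\eta_0$. On this disc, (11) gives $L^0e^{-\Psi/h}=L^0(0)+\mathcal E$. By (10), $|L^0|\ge C^{-1}\sqrt h\,e^{-\ell^2/32h}$. Dividing (11) by $L^0$ proves (4) on the larger disc $|s|\le2\eta_0$.

*Proof of (5).* We have $B_{k+1}=B_1B_k+hB_k'$. The differences $R_k=B_k-M_k$ therefore satisfy

$$R_{k+1}=B_1R_k+hR_k'+(3r)^k\mathcal E.$$

Apply Cauchy's estimate on the discs of radii $2\eta_0-kh/r$. This gives $|R_k|\le k(4r)^{k-1}\mathcal E$ on $|s|\le\eta_0$ for $k\le\eta_0r/h$. For larger $k$ and real $s$, use $|R_k|\le2(3r)^k$.

Thus removing the outer truncation from $\mathcal F$ and replacing every $M_k$ by $B_k$ changes the first equation of (6) negligibly. This is (5). □

### C. Comparison of Beliefs

Fix a small $0<\eta\le\eta_0/4$ such that $\underline y<-3\eta$ and $f>0$ on $\Omega_y\cap\{0<|y|\le3\eta\}$. **For the rest of Section IV, the constants $C$ do not depend on $\eta$**, and $h$ is taken small after $\eta$ is fixed.

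Let $\hat\lambda$ be $\lambda$ conditioned on $[-\eta,\eta]$. The mass of this interval is bounded away from zero, and Lemma 4(2) gives $\hat\lambda\to\delta_0$. Let $p=\varphi*\hat\lambda$, and let $\mathbb E_s$ be the posterior expectation for the prior $\hat\lambda$. Put

$$I=[-2\eta,2\eta],\qquad d(s)=\mathbb E_sy-\mathbb E_s^0y.$$

**Lemma 6:** There is a function $D\ge|d|$ on $I$ with

$$\int_ID^2p\le C\int_Id^2p+\mathcal E\tag{12}$$

such that, for every $\chi$ holomorphic and bounded by $1$ on $|y|<3\ell$ and every $s\in I$,

$$|\mathbb E_s\chi-\mathbb E_s^0\chi-\chi'(0)d(s)|\le C\eta D(s).\tag{13}$$

*Proof:* Let $K'=\eta^2/h$ and

$$D=p^{-1/2}\,\mathcal M\big(d\sqrt p\,\mathbf 1_{[-3\eta,3\eta]}\big)+\eta e^{-K'}.$$

Then $D\ge|d|$ on $I$. Since $p$ has negligible mass outside $I$, Lemma 2 gives (12).

Put $L(s)=\int e^{(sy-y^2/2)/h}d\hat\lambda(y)$, so that $p=\varphi L$. Let $u=L/L^0$ and $d_j=h^ju^{(j)}/u$. Note that $d_1=d$. We first prove

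$$|d_j(s_0)|\le C^j\eta^{j-1}D(s_0)\qquad(s_0\in I,\ 1\le j\le K').\tag{14}$$

Write $s=s_0+h\zeta/\eta$ and

$$\psi(\zeta)=\frac{u(s)}{u(s_0)},\qquad\omega(\zeta)=\left(\frac{\varphi(s)L^0(s)}{\varphi(s_0)L^0(s_0)}\right)^{1/2}.$$

Both functions are holomorphic for $|\zeta|\le2K'$. There, $|L(s)|\le L(s_0)e^{|\zeta|}$, and Lemma 5 gives $|B_1(s)|+|s|\le C\eta$. Consequently, for some constant $C_1\ge1$,

$$|\psi'(\zeta)|\le C_1e^{C_1|\zeta|},\qquad e^{-C_1|\zeta|}\le|\omega(\zeta)|\le e^{C_1|\zeta|}\qquad(|\zeta|\le K').\tag{15}$$

Set $\alpha=D(s_0)/\eta\ge e^{-K'}$. For real $\zeta$ we have $\psi'=\psi d/\eta$ and $p(s)/p(s_0)=\psi\omega^2$. The definition of $\mathcal M$ therefore gives

$$\left|\int_0^t|\psi'|\,\psi^{-1/2}\omega\,d\zeta\right|\le\alpha|t|\qquad(-K'\le t\le K').\tag{16}$$

We claim that

$$|\psi'(\zeta)|\le C\alpha e^{C|\zeta|}\qquad(|\zeta|\le K').\tag{17}$$

Define $T$ by $\alpha=e^{-2C_1T}$, so that $T\le K'$. If $|\zeta|\ge T-1$, then $1\le\alpha e^{2C_1(|\zeta|+1)}$, and (17) follows from (15).

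It remains to treat $T>1$ and $|\zeta|<T-1$. On $[-T,T]$, (15) and (16) give

$$|\sqrt\psi-1|\le\tfrac12\alpha Te^{C_1T}\le1.$$

Hence $H(\zeta)=\zeta^{-1}\int_0^\zeta\psi'\omega$ satisfies $|H|\le2\alpha$ on $[-T,T]$. On the disc $|\zeta|\le T$, (15) gives $|H|\le C_1e^{2C_1T}$. The logarithm of the ratio of these bounds is $O(T)$, so Lemma 1 yields $|H(\zeta)|\le2\alpha e^{C|\zeta|}$. Cauchy's estimate for $(\zeta H)'=\psi'\omega$ on unit discs now proves (17).

Applying Cauchy's estimate to (17) on $|\zeta|=j$ gives $|\psi^{(j)}(0)|\le C^j\alpha$. Since $d_j(s_0)=\eta^j\psi^{(j)}(0)$, this proves (14).

Leibniz's rule for $L=L^0u$ gives

$$\mathbb E_sy^k=\sum_{j=0}^k\binom kjB_{k-j}\,d_j.$$

On $I$ we have $|B_k|\le\ell^k$. The reference posterior has mean $O(\eta)$ and variance $hB_1'=O(h)$, so also $|B_k|\le C\eta\ell^{k-1}$ for $k\ge1$. For small $\eta$, (14) then yields

$$|\mathbb E_sy^k-B_k|\le C\eta(2\ell)^kD\qquad(2\le k\le K').$$

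The $k$th Taylor coefficient of $\chi$ is at most $(3\ell)^{-k}$ in modulus. The terms with $k>K'$ contribute $O(3^{-K'})$, which is at most $\eta D$ for small $h$. Summing over $k$ proves (13). □

### D. Proof of Theorem 1

*Removing distant actions.* Let $\hat x(s)$ be the followers' response for the prior $\hat\lambda$. Write $\mu=\theta\hat\lambda+\mu'$, where $\theta=(1-\tau_h)\lambda([-\eta,\eta])$ is bounded away from zero.

By Lemma 4(2), the measure $\mu'\ge0$ has negligible mass in $[-3\eta,3\eta]$. The posteriors for $\mu$ and $\hat\lambda$ differ in total variation by at most $(\varphi*\mu')/(\theta p)$. Hence

$$\int_I|x_\mu-\hat x|\,p\le C\theta^{-1}\int_I\varphi*\mu'=\mathcal E.\tag{18}$$

*The followers.* Put $\xi=\hat x-x^0$. Both $\hat x$ and $x^0$ are $O(\eta)$ on $I$. By (13) and Lemma 5(5),

$$\mathbb E_sF(x^0,y)=-vd+O(\eta D)+\mathcal E.$$

By (3), $\mathbb E_sF(\hat x,y)=0$. Since $\partial_xF$ is the identity up to $O(\eta)$, subtraction gives

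$$\xi=vd+O(\eta D)+\mathcal E.\tag{19}$$

*The leader.* Choose $\Delta=\vartheta h$ with $1\le\vartheta\le C$, where $\Delta$ is a multiple of the grid step if there is a grid. For $y\in\operatorname{supp}\hat\lambda$, the action $y-\Delta$ is feasible. Therefore, for any bounded function $b$,

$$0\le\int\big[(U_\mu(y-\Delta)-c)-b(y)(U_\mu(y)-c)\big]\,d\hat\lambda(y).\tag{20}$$

Define

$$b(y)=\exp\Big(-\frac1h\int_y^{y+\Delta}(a(t)-t)\,dt\Big),\qquad e_s(y)=\frac{\varphi(s-y+\Delta)}{\varphi(s-y)}=e^{\vartheta(y-s)-\vartheta^2h/2},$$

$$q_s(y)=\int_0^1\nabla_xJ(y,x^0(s)+t\xi(s))\,dt,\qquad\chi_s(y)=e_s(y)q_s(y-\Delta)-b(y)q_s(y).$$

Then $J(y,\hat x)-J(y,x^0)=\xi^Tq_s(y)$. In (20), replace $c$ using Lemma 5(2), discard the signals outside $I$, and apply (18). This gives

$$0\le\int_I\xi(s)^T\,\mathbb E_s\chi_s\;p(s)\,ds+\mathcal E.\tag{21}$$

Let $\varpi(y)=e^{(sy-A(y))/h}$. The choice of $b$ ensures that

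$$e_s(y)\varpi(y)=b(y-\Delta)\varpi(y-\Delta).$$

Thus $\langle\chi_s\rangle_s$ is the difference between the integrals of $bq_s\varpi$ over $[-\ell-\Delta,\ell-\Delta]$ and over $[-\ell,\ell]$. By (9) and (10), $\mathbb E_s^0\chi_s=\mathcal E$.

The function $\chi_s$ is holomorphic and bounded by $C$ on $|y|<3\ell$. At $y=0$,

$$e_s=1+O(\eta),\quad e_s'=\vartheta e_s,\quad b=1+o(1),\quad b'=\vartheta(1-a'(0))+o(1),\quad q_s=w+O(\eta).$$

Hence $\chi_s'(0)=\vartheta a'(0)w+O(\eta)$, and Lemma 6 gives

$$\mathbb E_s\chi_s=\vartheta a'(0)\,w\,d+O(\eta D)+\mathcal E.\tag{22}$$

Substitute (19) and (22) into (21). Using $w^Tv=-1$, $\vartheta a'(0)\ge1/2$, and (12), we obtain

$$\frac12\int_Id^2p\le C\eta\int_Id^2p+\mathcal E.$$

Since $C$ does not depend on $\eta$, we can fix $\eta$ with $C\eta\le1/4$. Then

$$\int_Id^2p=\mathcal E.\tag{23}$$

*Contradiction when $0<\overline y$.* We have $hp'=(\mathbb E_sy-s)p=(B_1-s)p+dp$. By (5) and Lemma 5, $B_1(s)-s\ge-\epsilon_h$ on $I$, where $0\le\epsilon_h\to0$. Since $\hat\lambda\to\delta_0$, some $s_0\in[-\eta,\eta]$ has $p(s_0)\ge1/(4\eta)$. Integrating from $s_0$ to $2\eta$ gives

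$$\frac{e^{-3\eta\epsilon_h/h}}{4\eta}\le p(2\eta)+\frac1h\int_I|d|\,p.$$

The right side is negligible, by $p(2\eta)\le\varphi(\eta)$ and (23). The left side is not.

*Contradiction when $0=\overline y$.* Now $\mathbb E_sy\le0$. Fix a small $t>0$. For $s\in[t,2t]$ and small $h$, (5) gives $|d(s)|\ge\rho t/2$. Also $p(s)\ge\varphi(3t)/2$, because $\hat\lambda\to\delta_0$. Hence

$$\liminf h\log\int_Id^2p\ge-9t^2/2.$$

Since $t$ is arbitrary, this contradicts (23). Part (1) is proved.

For part (2), suppose that $c_h\to c_0\le f^\diamond$ along a subsequence on which $\mu_h$ converges. By Lemma 4(2), the limit is supported on $\{f=c_0\}$. Thus $c_0=f^\diamond$, and the limit has an atom at one of the finitely many SEs. This contradicts part (1). □

## V. Survival of the Stackelberg Equilibrium

### A. The Converse

Call an SE *nondegenerate* if $\partial_yJ(y^\diamond,x^\diamond)\ne0$ and, when $y^\diamond$ is an endpoint, also $f'(y^\diamond)\ne0$.

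**Theorem 2:** Consider the basic game under Assumption 1, with a unique SE $y^\diamond$ that is regular.

(1) If $y^\diamond$ is nondegenerate, it survives if and only if it is Nash stationary.

(2) If $J(\cdot,x^\diamond)$ is convex, $y^\diamond$ survives if and only if it is an NE.

*Proof:* Theorem 1 shows that stationarity is necessary. Under convexity, a stationary point is an NE. The point mass at an NE is a noisy equilibrium for every $h$. This proves (2).

For sufficiency in (1), note that a nondegenerate stationary SE is an endpoint. Translate and reflect so that $y^\diamond=\overline y=0$, $x^\diamond=0$, and $f^\diamond=0$. Normalize $F$ as in (4), and write

$$J=-\alpha y+w^Tx+O(y^2+|x|^2),\qquad\gamma=w^Tv.$$

Then $\alpha>0$ and $\alpha-\gamma=-f'(0)>0$.

By Lemma 3, there is $\mu=(\delta_0+\nu)/2$ with $\nu$ supported on $\arg\min U_\mu$. Let $c=\min U_\mu$. Lemma 4(1) gives $c\le U_\mu(0)\to0$. Lemma 4(2) then gives $c\to0$ and $\nu(\{|y|\ge t\})=\mathcal E$ for every $t>0$. In particular, $\mu\to\delta_0$.

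It suffices to show that $U_\mu(0)=c$ for small $h$. Suppose instead that $U_\mu(0)>c$ along a sequence. Put

$$B=\int|y|\,d\nu,\qquad z(s)=\int|y|\,d\pi_s,\qquad\bar z=\varphi*z.$$

The posterior mean $-z$ has derivative $\operatorname{Var}(\pi_s)/h$, so $z$ and $\bar z$ are nonincreasing. The tower property gives $\bar z(0)+\int\bar z\,d\nu=B$. Hence

$$0\le\int\bar z\,d\nu-\bar z(0)\le B.$$

Assumption 1 gives $|x_\mu|\le Cz$. Moreover, $x_\mu=-vz+O(\int y^2d\pi_s)$. This follows from (3) when $\int y^2d\pi_s$ is small, and from boundedness otherwise. Therefore

$$0>\int U_\mu\,d\nu-U_\mu(0)\ge\min(\alpha,\alpha-\gamma)B-C\int y^2d\nu.$$

Since $\int y^2d\nu\le tB+\mathcal E$, a small fixed $t$ shows that $B=\mathcal E$.

All minimizers of $U_\mu$ lie below $\overline y$, so $U_\mu'\ge0$ on $\operatorname{supp}\nu$. With $S=y+\sqrt hZ$,

$$U_\mu'(y)=\mathbb E\,\partial_yJ(y,x_\mu(S))+h^{-1/2}\,\mathbb E\big[Z\big(J(y,x_\mu(S))-J(y,0)\big)\big].$$

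Integrate against $\nu$. The first term tends to $-\alpha$. The second is $O(\sqrt{B/h})=o(1)$ by Cauchy–Schwarz. This is a contradiction. □

### B. Trembles and Coarse Grids

**Theorem 3:** Suppose that Assumption 1 holds.

(1) Let there be finitely many SEs, all regular and none Nash stationary. Let $\Delta_h=O(h)$ and $\tau_h\to0$. The following are equivalent:

- (a) $h\log\tau_h\to0$.
- (b) The values of every family of noisy equilibria tend to $f^\diamond$.
- (c) The values of some family of noisy equilibria tend to $f^\diamond$.

(2) Let the SE $y^\diamond$ be unique and regular, and let $\tau_h=0$. If the grid contains $y^\diamond$ and $\Delta_h^2/(h\log(1/h))\to\infty$, then $y^\diamond$ survives.

*Proof:* (1) For every $y\in\Omega_y^h$, trembles give the interval $[y-\sqrt h,y+\sqrt h]$ mass at least $\tau_h\sqrt h/C$. Under (a), Lemma 4(1) therefore gives $U_\mu-f\to0$ uniformly, which implies (b). By Lemma 3, (b) implies (c). If (a) fails, then $\tau_h$ is negligible along a subsequence, and Theorem 1(2) rules out (c).

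(2) Analyticity and uniqueness give $f(y)-f^\diamond\ge|y-y^\diamond|^k/C$ for some integer $k$. Take $\mu=(\delta_{y^\diamond}+\nu)/2$ from Lemma 3.

Draw $y$ from $\mu$, then its signal $S$, and then $y'$ from $\pi_S$. The pairs $(y,S)$ and $(y',S)$ have the same law. Grid points at distance less than $\Delta_h/2$ from $S$ coincide, so $\mathbb P(y\ne y')\le4e^{-\Delta_h^2/8h}$. Assumption 1 now gives

$$\int|U_\mu-f|\,d\mu\le Ce^{-\Delta_h^2/8h}.$$

Since $\int U_\mu\,d\nu\le U_\mu(y^\diamond)$, it follows that

$$\int|y-y^\diamond|^k\,d\nu\le Ce^{-\Delta_h^2/8h}=o(\Delta_h^k).$$

Hence $\nu(\{y^\diamond\})\to1$. In particular, $y^\diamond$ minimizes $U_\mu$ for small $h$, and $\mu$ is a noisy equilibrium. □

**Remark 3:** Part (2) is a quantitative analogue of [3]. Together with Theorem 1, it shows that finiteness of the action set is not what decides survival. What matters is the size of the grid step relative to the noise.

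## VI. Examples

The following examples concern the basic game.

**Example 1** (Cournot duopoly): Let $x,y\in[0,1]$, $J=y(x+y-1)$, and $J^F=x(x+y-1)$. The SE is $y^\diamond=1/2$, $x^\diamond=1/4$, with leader's profit $1/8$. Since $\partial_yJ=1/4$ there, Theorem 1 applies. For some $\epsilon>0$ and all small $h$, no equilibrium gives the leader more than $1/8-\epsilon$.

For the next two examples, take (2) with two scalar followers who are each other's neighbors, $Q_i=2$, and $P_{0i}=-3$. Then $\sigma_0(BR(\pi))=\int y\,d\pi$.

**Example 2** (Double well): Let $J=(y^2-1)^2+\sigma_0^2$ on $[-2,2]$. The SEs are $\pm1/\sqrt2$, with cost $3/4$, and neither is Nash stationary. For small $h$, all noisy equilibria have value bounded away from $3/4$, including those that mix between the two wells.

**Example 3** (Survival without being an NE): Let $J=(2-y-2y^2+2\sigma_0^2)^2$ on $[-1,0]$. The action $y=-1$ is strictly best against every $\sigma_0$, so it is the unique NE, with cost $9$. Since $f(y)=(2-y)^2$, the SE is $y^\diamond=0$, with cost $4$. There $\partial_yJ=f'=-4$, so the SE is nondegenerate and Nash stationary. By Theorem 2 it survives, although it is strictly dominated in the simultaneous game.

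## VII. Concluding Remarks

For regular games with a scalar leader and a common Gaussian signal, Nash stationarity is necessary for an isolated SE to survive vanishing noise. It is also sufficient when the SE is unique and nondegenerate. This gives a precise form to the concern in [1] about transmission errors, and it shows that the mixed-strategy reply to Bagwell's paradox does not extend to continuous actions.

The loss in Theorem 1 is not explicit, and we do not claim that the noisy equilibria converge to an NE. Vector-valued leaders, private signals, non-analytic costs, and grid steps between $h$ and $\sqrt{h\log(1/h)}$ are not covered.
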